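# Optimal Rates and Exact Inverse Maps in Fréchet Manifold Learning, With an Extension to Curved Manifolds of Random Objects

Claude

*Autonomous unpublished manuscript*

## Abstract

Fréchet manifold learning assigns Euclidean coordinates to a sample of metric space valued objects and returns from coordinates to objects by global Fréchet regression. For flat manifolds, Gajardo and Müller (2026) obtained the uniform rate $n^{-1/(2(\alpha'-1))}$ for every $\alpha'$ above the growth exponent $\alpha$. We show under fewer assumptions that their estimator has rate $(\log n/n)^{1/(2(\alpha-1))}$, and that no estimator can improve on this, including the logarithm. We also determine the optimal rates under weaker entropy conditions and under none, leaving one logarithmic gap in dimension two, and we extend the upper bounds to curved manifolds. The limit of global Fréchet regression can differ from the object that a coordinate represents, even for bivariate Gaussian distributions. We therefore construct an inverse map that targets this object. It is exact for flat manifolds in nonnegatively curved spaces, including Wasserstein spaces of any dimension, and attains the minimax rate $(\log n/n)^{2/m}$ for curved manifolds of dimension $m$.

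**Keywords:** Alexandrov space, global Fréchet regression, MDS, minimax rate, signed barycenter, Wasserstein space

## 1. Introduction

Samples of distributions, covariance matrices and other random objects often depend on a few latent parameters. Multidimensional scaling (MDS), ISOMAP (Tenenbaum et al. 2000) and Wassmap (Hamm et al. 2023a) estimate such parameters from pairwise distances. To interpret or interpolate the resulting coordinates, one also needs a map back to the objects. Such maps were proposed by Chen and Müller (2012) for functional data and by Faraway (2014) for distance matrices.

Gajardo and Müller (2026) use global Fréchet regression for this purpose. Their main result, Theorem 1, assumes that the manifold is isometric to a Euclidean set in the ambient metric. It also requires an eigengap and the conditions (U0)–(U2) of Petersen and Müller (2019). The conclusion is that the fitted map approaches the population regression function at rate $n^{-1/(2(\alpha'-1))}$, for all $\alpha'>\alpha$, uniformly over the convex hull of the sample. The revised arXiv version of Petersen and Müller (2019) allows a local entropy exponent $\gamma$ and gives $n^{-1/(2(\alpha'+\gamma-1))}$. These results leave open what the optimal rate is, whether flatness is needed, and how to recover the latent object when it differs from the regression function.

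More is known in Euclidean ambient spaces. There, $C^2$ manifolds can be reconstructed at the optimal rate $(\log n/n)^{2/m}$ (Kim and Zhou 2015; Aamari and Levrard 2018). Arias-Castro and Chau (2020) improve ISOMAP by measuring paths on a reconstructed mesh, and we adapt this idea to a setting where only distances are available. Outside Euclidean space, Hamm et al. (2023b) prove consistent recovery of metrics and tangent spaces of Wasserstein submanifolds, and Xu and Singer (2025) study graph Laplacians.

Our inverse map uses barycenters with a single positive weight. In Wasserstein space, their existence and uniqueness were established by Tornabene et al. (2024), building on Matthes and Plazotta (2019). Our error bound for them is related to the variance inequality for extendible geodesics of Ahidar-Coutrix et al. (2020).

We make three contributions. First, we sharpen the theorem of Gajardo and Müller (2026) for the same estimator and target. We drop the eigengap and the uniqueness of empirical minimizers, allow any entropy exponent or no entropy condition, and prove minimax lower bounds (Theorems 1 and 2).

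Second, we construct coordinates for curved manifolds in an arbitrary metric space (Proposition 1). With these coordinates all the rates of the flat case persist for $m\le4$, and the entropy-free rates persist for every $m$.

Third, under a lower curvature bound on the ambient space, we recover the latent objects themselves, with no growth or entropy condition. Recovery is exact for flat manifolds in nonnegatively curved spaces and has the optimal rate for curved manifolds (Theorems 3–5).

Section 2 treats the regression function and Section 3 the latent objects. Limitations are discussed in Section 4, and proofs are given in the appendices.

## 2. Fréchet Manifold Learning at Optimal Rates

### 2.1 Preliminaries

Let $\theta,\theta_1,\dots,\theta_n$ be i.i.d. with law $F$ on a compact set $\Theta\subset\mathbb R^m$, with mean $\mu$ and positive definite covariance $\Sigma$. We observe only the objects $\nu_i=\psi(\theta_i)$ in a metric space $(\Omega,d)$.

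Write $|\cdot|$ for the Euclidean norm, $\bar\Theta$ for the convex hull of $\Theta$, $e_i$ for the canonical basis vectors, and $\mathcal S$ for the probability vectors in $\mathbb R^n$. For $\omega\in\mathbb R^n$ put $\theta_\omega=\sum_i\omega_i\theta_i$, and define $\eta_\omega$ likewise for the coordinates $\eta_i$ below. Let $h_n=(\log n/n)^{1/m}$. We consider two models.

**(B1)** $d(\psi(x),\psi(y))=|x-y|$ for all $x,y\in\Theta$.

**(B2)** $\Theta$ is convex with nonempty interior, and $F$ has a density bounded between positive constants. There are $\kappa\ge0$ and $L\ge1$ such that, for all $x,y\in\Theta$,
$$\big|d^2(\psi(x),\psi(y))-|x-y|^2\big|\le\kappa^2|x-y|^4,\qquad |x-y|\le L\,d(\psi(x),\psi(y)).$$

Condition (B1) is (A1) of Gajardo and Müller (2026), with their matrix absorbed into the parameter. Condition (B2) is the ISOMAP setting, where $\psi$ preserves lengths of curves but may bend. In both models $\psi$ is 1-Lipschitz. Under (B2) this follows by subdividing segments.

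**Example 1** *Let $\psi(t,y)$ be the bivariate Gaussian law with mean $y\in[0,1]^2$ and covariance $\mathrm{diag}(a^2,b^2)$ rotated through the angle $t/\ell\in[0,\pi/2]$. Here $a>b>0$, $v=a^2+b^2$ and $\ell=(a^2-b^2)/\sqrt v$. The squared 2-Wasserstein distances are*
$$|y-y'|^2+2v\Big\{1-\sqrt{1-(\ell^2/v)\sin^2((t-t')/\ell)}\Big\}.$$
*Thus (B2) holds with $m=3$ and $L=\pi/2$, while (B1) fails.*

### 2.2 Coordinates and Global Fréchet Regression

Let $D=(d^2(\nu_i,\nu_j))_{ij}$. Under (B1), the coordinates $\eta_i$ come from classical MDS of $D$, keeping all positive eigenvalues. Once the $\theta_i$ affinely span $\mathbb R^m$, we have $\eta_i=T\theta_i$ for a rigid motion $T$ (Young and Householder 1938).

Under (B2), let $\hat m$ be the integer nearest to $\log n/\log\{1/\min_{j>1}d(\nu_1,\nu_j)\}$. Put $r=A(\log n/n)^{1/\hat m}$, where $A$ is a sufficiently large constant depending on $\Theta$ and the density bounds.

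Call $\omega\in\mathbb R^n$ a *node* if $\sum_i\omega_i=1$ and $\|\omega\|_1\le A$. Join two nodes if all objects indexed by the union of their supports are within $4r$ of one another. This edge has length
$$\ell(\omega,\omega')=\max\big\{r^2,\ -\tfrac12(\omega-\omega')^TD(\omega-\omega')\big\}^{1/2}.$$
Set $\hat\Delta_{ij}=d(\nu_i,\nu_j)$ if this distance is at most $r$. Otherwise let $\hat\Delta_{ij}$ be the infimum of the lengths of paths from $e_i$ to $e_j$. The $\eta_i$ are obtained by classical MDS of $(\hat\Delta_{ij}^2)$ in dimension $\hat m$.

**Proposition 1** *Under (B2), with probability tending to one, $\hat m=m$ and there is a rigid motion $T$ with $\max_i|\eta_i-T\theta_i|\le C\kappa^2h_n^2$. The constant $C$ does not depend on $\kappa$.*

The proof also shows that a graph of size polynomial in $n$ suffices, at an additional error of $O(n^{-2})$. We put $\varepsilon_n=0$ under (B1) and $\varepsilon_n=\kappa^2h_n^2$ under (B2).

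With $s(\theta,x)=1+(\theta-\mu)^T\Sigma^{-1}(x-\mu)$, the global Fréchet regression function $\nu_\oplus(x)$ minimizes
$$M(w,x)=E\{s(\theta,x)\,d^2(\psi(\theta),w)\}$$
over $w\in\Omega$. Its estimator is
$$\tilde\nu_\oplus(\eta)\in\arg\min_{w\in\Omega}\frac1n\sum_{i=1}^n\tilde s_i(\eta)\,d^2(\nu_i,w),\qquad \tilde s_i(\eta)=1+(\eta_i-\bar\eta)^T\tilde\Sigma^{-1}(\eta-\bar\eta),\tag{1}$$
where $\bar\eta$ and $\tilde\Sigma$ are the sample mean and covariance of the $\eta_i$. Under (B1) this is the estimator of Gajardo and Müller (2026). Empirical minimizers are assumed to exist, and our bounds hold for all of them.

### 2.3 Rates of Convergence

Write $B_u(v)$ for the ball of radius $u$ around $v$, and $N$ for covering numbers.

**(B3)** $\Omega$ is bounded, and there are $c_0>0$ and $\alpha>1$ such that $M(w,x)-M(\nu_\oplus(x),x)\ge c_0\,d^\alpha(w,\nu_\oplus(x))$ for all $w\in\Omega$ and $x\in\bar\Theta$.

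**(B4)** There are $\gamma\in[0,1]$ and $C_E,u_0>0$ such that, for $x\in\bar\Theta$ and $0<u\le u_0$,
$$\int_0^1\sqrt{1+\log N(tu,B_u(\nu_\oplus(x)),d)}\,dt\le C_Eu^{-\gamma}.$$

In a bounded space, (B3) follows from (U2) and the population part of (U0). Condition (B4) follows from (U1) of Petersen and Müller (2019). The rate that Gajardo and Müller (2026) take from that paper corresponds to $\gamma=0$.

**Theorem 1** *Assume (B3) and either (B1) or (B2). Then*
$$\sup_{p\in\mathcal S}d\big(\tilde\nu_\oplus(\eta_p),\nu_\oplus(\theta_p)\big)=O_p\big(\rho_n+\varepsilon_n^{1/(\alpha-1)}\big),$$
*uniformly over models with common constants, where $\rho_n$ is as follows.*

| Case | Condition | $\rho_n$ |
|---|---|---|
| (a) | (B4) with $\gamma=0$ | $(\log n/n)^{1/(2(\alpha-1))}$ |
| (b) | (B4) with $\gamma>0$ | $n^{-1/(2(\alpha+\gamma-1))}$ |
| (c) | no entropy condition, $m=1$ | $n^{-1/(2\alpha-1)}$ |
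| (d) | no entropy condition, $m=2$ | $(\log n/n)^{1/(2\alpha)}$ |
| (e) | no entropy condition, $m\ge3$ | $n^{-1/(m\alpha)}$ |

*The term $\varepsilon_n^{1/(\alpha-1)}$ vanishes under (B1). Under (B2) it is $O(\rho_n)$ whenever $m\le4$, and also in case (e).*

Under (B1), condition (B3) can hold only with $\alpha\ge2$, as we show after the proof of Theorem 1. The next result therefore covers every possible growth exponent.

**Theorem 2** *Fix $m\ge1$, $\alpha\ge2$ and one of the cases (a)–(e). In case (b) let $\gamma\le m/2$, and in case (d) replace $\rho_n$ by $n^{-1/(2\alpha)}$. There is $c>0$ with the following property. For all large $n$ there are a compact space $\Omega$, a map $\psi$ and finitely many laws $F_k$ such that every estimator $\check\nu$ satisfies*
$$\max_kP_{F_k}\Big(\sup_{p\in\mathcal S}d\big(\check\nu(p),\nu_\oplus(\theta_p)\big)\ge c\rho_n\Big)\ge\frac12 .$$
*These models satisfy (B1), (B3) and the entropy condition of the chosen case, with constants independent of $n$. The bound holds even if $\psi$ and the $\theta_i$ are known.*

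The restriction in case (b) excludes only $m=1$ with $\gamma>1/2$, where the optimal rate is that of case (c).

The appendix of Gajardo and Müller (2026) restates (U1) as finiteness of the global entropy integral of $\Omega$. The spaces we construct for case (b) have uniformly bounded global entropy integrals. That version of the condition therefore cannot replace $\gamma=0$ in case (a).

## 3. Inverse Maps: Recovering the Latent Objects

Suppose that (B1) holds and $\Omega$ lies in a Hilbert space, as for univariate distributions with the Wasserstein metric. Then $\psi$ extends to an affine isometry. Once the sample spans $\mathbb R^m$, the population and empirical criteria both equal $\|w-\psi(x)\|^2$ up to constants, so there is no estimation error. Outside Hilbert spaces, $\nu_\oplus$ can differ from $\psi$.

**Example 2** *Let $\Omega$ consist of the centered bivariate Gaussian laws with standard deviations at most 9, under the 2-Wasserstein metric. The family $\psi(a,b)=N(0,\mathrm{diag}(a^2,b^2))$ on $\Theta=[1,9]^2$ satisfies (B1). Let $x=(4,4)$, and let $w_\varrho$ have standard deviations $(4,4)$ and correlation $\varrho$. Then*
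$$\begin{aligned}d^2(\psi(a,b),w_\varrho)&=a^2+b^2+32-8\big\{a^2+b^2+2ab\sqrt{1-\varrho^2}\big\}^{1/2}\\&=d^2(\psi(a,b),\psi(x))+4\varrho^2G(a,b)+O(\varrho^4),\end{aligned}$$
*where $G(a,b)=ab/(a+b)$. If $F$ is uniform on $(9,1),(1,9),(6,6)$, then $E\{s(\theta,x)G(\theta)\}$ is the affine interpolant of $G$ at $x=(9,1)+(1,9)-(6,6)$. It equals $0.9+0.9-3<0$.*

*By weak continuity, the sign persists for some $F$ with a smooth positive density on $\Theta$. For this $F$ we have $M(w_\varrho,x)<M(\psi(x),x)$ for small $\varrho\ne0$. The criterion in (1) converges uniformly to $M$, so (1) is inconsistent for $\psi(x)$.*

A different choice of weights removes this bias under the following condition on the ambient space.

**(B5)** There is $K\ge0$ such that, for all $o,a_1,\dots,a_k\in\Omega$ and all probability weights $p_i$,
$$\frac12\sum_{i,j}p_ip_jd^2(a_i,a_j)\le\sum_ip_id^2(a_i,o)+K\max_id^4(a_i,o).$$

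Appendix A verifies (B5) for every subset of an Alexandrov space of curvature at least $-K$. With $K=0$ this includes spheres, hence the Fisher–Rao metric. It also includes 2-Wasserstein spaces over $\mathbb R^k$ (Ambrosio et al. 2008, Theorem 7.3.2), hence the Bures–Wasserstein metric.

Call $\omega\in\mathbb R^n$ *anchored* if its entries sum to one and exactly one is positive. Given $\eta$, choose an anchored $\omega$ with $\eta_\omega=\eta$ and define
$$\hat\psi(\eta)\in\arg\min_{w\in\Omega}\Phi_\omega(w),\qquad\Phi_\omega(w)=\sum_i\omega_i\,d^2(\nu_i,w).\tag{2}$$
Such weights express one sample point as a convex combination of $\eta$ and other sample points. For each choice of the positive index, finding them is a linear feasibility problem.

**Theorem 3** *Assume (B1), and (B5) with $K=0$. Suppose that some $\theta_k$ is interior to the convex hull of $\theta_1,\dots,\theta_n$. Then, for every $x\in\Theta$, anchored weights with $\eta_\omega=Tx$ exist. For any such weights, (2) has the unique solution*
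$$\hat\psi(Tx)=\psi(x).$$
*If $F$ has a density, the condition on the sample fails with probability $O(e^{-cn})$ for some $c>0$.*

Thus $m+2$ observations can determine the whole family, including its members outside the sample hull. Under (B2) we localize (2) by also requiring that $\|\omega\|_1\le A$, and that $\omega_i=0$ whenever $|\eta_i-\eta|>r$.

**Theorem 4** *Assume (B2) and (B5). With probability tending to one, localized weights exist at all the points below, and for any choice of them*
$$\sup_{p\in\mathcal S}d\big(\hat\psi(\eta_p),\psi(\theta_p)\big)+\sup_{x\in\Theta}d\big(\hat\psi(Tx),\psi(x)\big)\le C(\kappa+\kappa^2+\sqrt K)\Big(\frac{\log n}{n}\Big)^{2/m}.$$
*The constant $C$ does not depend on $\kappa$, $K$ or $\Omega$.*

The procedure uses neither $\kappa$ nor $K$. For $K=0$ and $\kappa\le1$, the next result shows that the bound is optimal in both $n$ and $\kappa$. It also shows that some condition on the ambient space is necessary.

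**Theorem 5** *Let $F$ be uniform on $[0,1]^m$. There is $c=c(m)>0$ such that, for large $n$, every estimator $\check\nu$ satisfies*
$$\sup_\psi P\Big(\sup_{p\in\mathcal S}d\big(\check\nu(p),\psi(\theta_p)\big)\ge c\,b_n\Big)\ge\frac13$$
*in each of the following settings, even if the $\theta_i$ are known.*

*(i) $\Omega$ is the Euclidean space $\mathbb R^{2m+1}$, $\psi$ ranges over (B2) with $L=2$ and a fixed $\kappa\in(0,1]$, and $b_n=\kappa h_n^2$.*

*(ii) $\Omega=\mathbb R^m\times\mathbb R$ with norm $\max(|x|,|t|)$, $\psi$ ranges over (B1), and $b_n=h_n$.*

Part (i) transfers to Wasserstein space over $\mathbb R^{2m+1}$ through translation families.

## 4. Discussion

The two targets behave differently. The regression function depends on the unknown design $F$, and the cost of estimating it is governed by growth and entropy. The map $\psi$ does not depend on $F$. In nonnegatively curved spaces, the error in recovering it comes only from the bending of the manifold.

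Some questions remain open. In case (d), our upper and lower bounds differ by a factor $(\log n)^{1/(2\alpha)}$. For curved manifolds with $m\ge5$, we have not shown that the coordinate term in Theorem 1 is necessary. Condition (B2) keeps ISOMAP's assumption of a convex Euclidean parameter set, the constant $A$ must be chosen large enough, and the objects are assumed to be fully observed.

## Appendix A. The Curvature Condition

**Lemma 1** *Every subset of a complete geodesic space with Alexandrov curvature at least $-K$ satisfies (B5).*

**Proof** Put $r_i=d(o,a_i)$ and $R=\max_ir_i$. If $KR^2\ge1$, the triangle inequality bounds the left side of (B5) by $2\sum p_ir_i^2\le\sum p_ir_i^2+KR^4$.

Otherwise, let $\vartheta_{ij}$ be the comparison angle at $o$ of $(a_i,o,a_j)$ in the plane of curvature $-K$. The inequality of Lang and Schroeder (1997) and Sturm (1999) states that
$$\sum_{i,j}p_ip_jr_ir_j\cos\vartheta_{ij}\ge0 .$$
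On the ball of radius $R$, the exponential map of the model plane has squared Lipschitz constant $\sinh^2(\sqrt KR)/(KR^2)\le1+KR^2$, read as 1 when $K=0$. Hence
$$d^2(a_i,a_j)\le(1+KR^2)(r_i^2+r_j^2-2r_ir_j\cos\vartheta_{ij}).$$
Multiply by $p_ip_j/2$ and sum. ■

## Appendix B. Auxiliary Results and Proofs

Constants $c,C$ may change from line to line, and $n$ is taken sufficiently large.

**Lemma 2** *Let $\Theta$ be convex with diameter $\Delta$ and contain a ball of radius $\zeta\Delta$. Let $0<u\le\Delta$, and suppose that each point of $\Theta$ is within $\zeta u/4$ of one of $\xi_1,\dots,\xi_n\in\mathbb R^m$. Then every $\xi$ within $\zeta u/4$ of $\Theta$ equals $\sum_i\omega_i\xi_i$ for an anchored $\omega$ with $\|\omega\|_1\le1+8/\zeta$. This $\omega$ has at most $m+2$ nonzero entries, and $|\xi_i-\xi|\le2u$ on its support.*

**Proof** Take $x\in\Theta$ with $|x-\xi|\le\zeta u/4$. The set $x+(u/\Delta)(\Theta-x)$ lies in $\Theta\cap B_u(x)$ and contains a ball $B_{\zeta u}(z)$. Let $I$ index the $\xi_i$ within $\zeta u/4$ of this ball. Then $|\xi_i-\xi|\le2u$ for $i\in I$.

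For each unit vector $e$ we have $\max_{i\in I}\langle\xi_i-z,e\rangle\ge3\zeta u/4$. The convex hull of these points therefore contains $B_{3\zeta u/4}(z)$.

Choose $k\in I$ with $|\xi_k-z|\le\zeta u/4$. The point $\xi_k+(\zeta/4)(\xi_k-\xi)$ lies in $B_{3\zeta u/4}(z)$. By Carathéodory's theorem it equals $\sum_{i\in I}p_i\xi_i$ for some $p\in\mathcal S$ with at most $m+1$ nonzero entries. Take $\omega=(1+4/\zeta)e_k-(4/\zeta)p$. ■

**Proof of Proposition 1** Small balls of radius $u$ centered in $\Theta$ have $F$-mass between $cu^m$ and $Cu^m$. Hence $\min_{j>1}|\theta_1-\theta_j|$ lies between $n^{-1/m}/\log n$ and $n^{-1/m}\log n$ with probability tending to one. Since $\psi$ is bi-Lipschitz, $\hat m=m$ on this event.

A union bound over an $h_n$-net shows that, with probability tending to one, every point of $\Theta$ is within $C_0h_n$ of the sample. Take $A\ge\max(16C_0/\zeta,\,2+8/\zeta)$. Then
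$$\sup_{x\in\Theta}\min_i|x-\theta_i|\le\zeta r/16.\tag{3}$$
We may also assume that the sample covariance of the $\theta_i$ is at least $\Sigma/2$.

*Distances.* If $\sum_iz_i=0$, then $-\frac12\sum_{i,j}z_iz_j|\theta_i-\theta_j|^2=|\theta_z|^2$. For adjacent nodes, $z=\omega-\omega'$ has $\|z\|_1\le2A$, and its support has latent diameter at most $4Lr$. With $\tau=2A^2(4L)^4\kappa^2r^2$, condition (B2) gives
$$\big|-\tfrac12z^TDz-|\theta_z|^2\big|\le\tau r^2,\qquad\text{so}\qquad 1-\tau\le\frac{\ell(\omega,\omega')}{\max(r,|\theta_\omega-\theta_{\omega'}|)}\le1+\tau .$$
Every path from $e_i$ to $e_j$ thus has length at least $(1-\tau)|\theta_i-\theta_j|$.

If $d(\nu_i,\nu_j)>r$, divide $[\theta_i,\theta_j]$ into equal pieces of length in $[r,2r]$. By (3) and Lemma 2 with $u=r/2$, each division point is $\theta_\omega$ for a node supported within $r$ of it. We use $e_i$ and $e_j$ at the ends. Consecutive nodes are adjacent, and this path has length at most $(1+\tau)|\theta_i-\theta_j|$. Applying (B2) directly to the remaining pairs, we obtain for all $i,j$
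$$\big|\hat\Delta_{ij}-|\theta_i-\theta_j|\big|\le\tau|\theta_i-\theta_j|.\tag{4}$$

The nodes just used have at most $m+2$ nonzero entries. Rounding them to multiples of $n^{-2}$, with the sum kept at one, moves $\theta_\omega$ by $O(rn^{-2})$. Restricting the graph to such nodes therefore adds $O(n^{-2})$ to $\tau$.

*Scaling.* This step is a rowwise version of the usual perturbation argument for MDS (compare Arias-Castro et al. 2020). Let $X$ have rows $(\theta_i-\bar\theta)^T$. By (4), the doubly centered matrix used in MDS is $XX^T+E$ with $\max_{i,j}|E_{ij}|\le C\tau$, so $\|E\|\le Cn\tau$.

Let $\Lambda$ and $U$ hold its leading $m$ eigenvalues and eigenvectors. Weyl's inequality gives $\Lambda\succeq cnI$. The matrix with rows $\eta_i^T$ is
$$U\Lambda^{1/2}=XW+EU\Lambda^{-1/2},\qquad W=X^TU\Lambda^{-1/2}.$$
Each row of $EU\Lambda^{-1/2}$ has norm at most $C\tau$. Moreover, $W^TW=I-\Lambda^{-1/2}U^TEU\Lambda^{-1/2}$, so $W$ is within $C\tau$ of an orthogonal matrix. The rows of $X$ are bounded, and the claim follows. ■

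**Proof of Theorem 1** We use standard empirical process tools (van der Vaart and Wellner 1996). Let $F_n$ be the empirical law of the $\theta_i$, and put $a_n=\sqrt{\log n/n}$ and $\delta_n=a_n^{1/(\alpha-1)}$.

The weights are invariant under rigid motions. They are smooth functions of the points, the mean and the covariance. Hence, with probability tending to one,
$$\max_i\sup_{p\in\mathcal S}|\tilde s_i(\eta_p)-s(\theta_i,\theta_p)|\le C(a_n+\varepsilon_n).$$
Let $\phi_0=1$, and let $\phi_1,\dots,\phi_m$ be the coordinates of $\theta-\mu$. Define
$$g_{w,v}(\theta)=d^2(\psi(\theta),w)-d^2(\psi(\theta),v),\qquad Z(w,v)=\max_l\Big|\int\phi_l\,g_{w,v}\,d(F_n-F)\Big|.$$
The functions $\phi_lg_{w,v}$ are $C$-Lipschitz on $\Theta$ and bounded by $Cd(w,v)$. In particular, $Z$ is a pseudometric with $Z\le Cd$.

Fix $p$, and write $w=\tilde\nu_\oplus(\eta_p)$, $v=\nu_\oplus(\theta_p)$ and $\delta=d(w,v)$. We have $\sum_i\tilde s_i(\eta_p)g_{w,v}(\theta_i)\le0$, and $s(\cdot,\theta_p)$ is a linear combination of the $\phi_l$ with bounded coefficients. Thus (B3) gives
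$$c_0\delta^\alpha\le CZ(w,v)+C(a_n+\varepsilon_n)\delta.\tag{5}$$

*Cases (d) and (e).* The Lipschitz property gives $Z\le CW_1(F_n,F)$, where $W_1$ is the 1-Wasserstein distance. For any law on a fixed cube, $EW_1(F_n,F)$ is at most $Cn^{-1/2}$, $Ca_n$ and $Cn^{-1/m}$ for $m=1$, $m=2$ and $m\ge3$, respectively (Bobkov and Ledoux 2021). With (5), this proves (d) and (e). It also shows that $\sup_p\delta=o_p(1)$ in all cases.

*Cases (a)–(c).* For fixed $v'\in\nu_\oplus(\bar\Theta)$, Dudley's entropy bound and (B4) give
$$E\sup_{w'\in B_u(v')}Z(w',v')\le Cu^{1-\gamma}n^{-1/2},\qquad 0<u\le u_0.\tag{6}$$
When $m=1$, bounded $C$-Lipschitz functions have supremum norm entropy at most $C/t$ at scale $t$. Then (6) holds with $\gamma=1/2$ and $u_0=1$, without (B4).

For $x,x'\in\bar\Theta$, apply (B3) at $x$ to $\nu_\oplus(x')$ and at $x'$ to $\nu_\oplus(x)$, and add. Since $|s(\theta,x)-s(\theta,x')|\le C|x-x'|$, this gives
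$$d^{\alpha-1}(\nu_\oplus(x),\nu_\oplus(x'))\le C|x-x'|.\tag{7}$$
So $\nu_\oplus(\bar\Theta)$ has an $a_n\delta_n$-net $V\subset\nu_\oplus(\bar\Theta)$ with at most $n^C$ elements.

By the bounded differences inequality, the supremum in (6) exceeds its mean by more than $Cu\sqrt{t/n}$ with probability at most $e^{-t}$. Take $t$ to be a large multiple of $\log n$. Then, with probability tending to one,
$$\sup_{w'\in B_u(v')}Z(w',v')\le C(u^{1-\gamma}n^{-1/2}+ua_n)$$
simultaneously for all $v'\in V$ and all radii $u=2^{-j}u_0\ge\delta_n$.

Suppose that $\delta>\delta_n$. By uniform consistency we may assume $2\delta\le u_0$. Choose $v'\in V$ within $a_n\delta_n$ of $v$, and one of these radii with $u\in[2\delta,4\delta]$. Then $w\in B_u(v')$ and $Z(w,v)\le Z(w,v')+Ca_n\delta_n$. Now (5) yields
$$\delta^\alpha\le C\delta^{1-\gamma}n^{-1/2}+C(a_n+\varepsilon_n)\delta .$$
Hence $\delta\le C\{n^{-1/(2(\alpha+\gamma-1))}+(a_n+\varepsilon_n)^{1/(\alpha-1)}\}$ for all $p$, which proves (a)–(c).

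Finally, $h_n^2\le a_n$ for $m\le4$, and $h_n^2=o(n^{-1/m})$ for every $m$. This gives the last assertion. ■

To see that (B1) and (B3) force $\alpha\ge2$, suppose that $\alpha<2$. By (7), $\nu_\oplus$ is Hölder with exponent above one on the convex set $\bar\Theta$, so it is a constant $w$. For an independent copy $\theta'$ of $\theta$ we then have the contradiction
$$0<Ed^2(\psi(\theta),w)=EM(w,\theta')\le EM(\psi(\theta'),\theta')=E\{s(\theta,\theta')|\theta-\theta'|^2\}=2\,\mathrm{tr}\,\Sigma-2\,\mathrm{tr}\,\Sigma=0 .$$

**Proof of Theorem 2** We attach thin pages to a slightly bent copy of a cube. Each design $F_k$ will pull the regression function onto a different page. Case (c) is case (b) with $\gamma=1/2$, so it needs no separate treatment.

*Step 1: designs.* Let $\Theta=[1,2]^m\cup[-2,-1]^m$, with uniform law $F_0$. Fix a smooth $\phi$ compactly supported in $(0,1)^m$, with $|\phi|\le1$, $\int\phi=0$ and $v=\int\phi^2>0$.

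For a large integer $q$, put $J=\lfloor e^{q^m/16}\rfloor$. By Hoeffding's inequality and a union bound, there are $J$ sign vectors of length $q^m$ whose pairwise inner products are at most $q^m/2$. Split $[1,2]^m$ into $q^m$ equal cubes. Let $g_j$ be the sum of the rescaled copies of $\phi$ on these cubes, signed by the $j$th vector. Extend it evenly to $\Theta$ and by zero elsewhere. Then $|g_j|\le1$ and $|\nabla g_j|\le Cq$.

Put $a=q^{m/2}/(8\sqrt n)$ and $dF_k=(1+ag_k)\,dF_0$. Writing $E_k$ for expectation under $F_k$, we have
$$E_k(g_k-av/2)=av/2,\qquad E_k(g_j-av/2)\le0\quad(j\ne k).\tag{8}$$

Define $\delta$ by $\alpha\delta^{\alpha-1}=abv/2$. For a small constant $c_1\in(0,1)$, choose $q$ and $b$ as follows.

- In case (a), $q=\lfloor\{\log n/(\alpha-1)\}^{1/m}\rfloor$ and $b=1$.
- In case (b), $q=\lfloor c_1\rho_n^{-2\gamma/m}\rfloor$ and $b=1$.
- In cases (d) and (e), $q=\lfloor n^{1/m}\rfloor$ and $b=c_1\rho_n^{\alpha-1}$.

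In all cases $q\to\infty$, $a\le1/8$, $\delta\asymp\rho_n$ and $b\delta q\le c_1$. In addition, $J\le\delta^{-1/2}$ in case (a), and $q^{m/2}\le\delta^{-\gamma}$ in case (b). Each $F_k$ is symmetric, with covariance at least half that of $F_0$.

*Step 2: the space.* Let $Y=[-2,2]^m$. Fix a smooth function $H$ supported in $B_{1/2}(0)$ and equal to a constant $H_0>0$ on $B_{1/4}(0)$. Take it small enough that $|\nabla H|\le1$ and $\|\nabla^2(H^2)\|\le1/2$. Fix also a smooth $\beta:\mathbb R^m\to[0,1]$ that is supported in the unit ball and equals one near the origin.

In case (a), put $y_j=(j/(8J),0,\dots,0)$ and $\tau=1/(24J)$. In the other cases put $y_j=0$ and $\tau=1/4$. Let $\beta_j(y)=\beta((y-y_j)/\tau)$, and let $U_j$ be the closed ball $B_\tau(y_j)\subset B_{1/4}(0)$. Both $\delta/\tau$ and $\delta^\alpha/\tau^2$ tend to zero. Define
$$\Omega=(Y\times\{0\})\cup\bigcup_{j\le J}\{(y,te_j):y\in U_j,\ 0\le t\le\delta\}\subset\mathbb R^m\times\mathbb R^J,\qquad\psi(\theta)=(\theta,0).$$

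As in the construction of Katětov (1988), we specify the metric through the distances to $\psi(\Theta)$. For $w=(y,te_j)$ let
$$f_w(\theta)=\Big\{|\theta-y|^2+H(y)^2+t^\alpha-bt\,\beta_j(y)^{\alpha-1}\big(g_j(\theta)-av/2\big)\Big\}^{1/2},$$
and set
$$d(w,w')=\max\Big\{\sup_{\theta\in\Theta}|f_w(\theta)-f_{w'}(\theta)|,\ |w-w'|\Big\}.$$

We claim that $f_w$ is 1-Lipschitz on $Y$ and that $f_w(\theta)\ge|w-\psi(\theta)|$. This is clear for $t=0$. For $t>0$, write $f_w^2=|\theta-y|^2+V(\theta)$. Then $V\ge H_0^2/2\ge\delta^2$ and $|\nabla V|\le Cc_1$. For small $c_1$ it follows that
$$\tfrac14|\nabla f_w^2|^2=|\theta-y+\tfrac12\nabla V|^2\le|\theta-y|^2+Cc_1\le f_w^2,$$
which proves the claim.

The claim implies $\big|f_w(\theta')-|\theta'-\theta|\big|\le f_w(\theta)$, with equality at $\theta'=\theta$. Since $f_{\psi(\theta)}=|\cdot-\theta|$, we obtain
$$d(\psi(\theta),w)=f_w(\theta).$$
In particular, (B1) holds.

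The map $w\mapsto f_w$ is $C$-Lipschitz into the supremum norm on $Y\times\{0\}$. The same holds on each page, because there $f_w\ge H_0/\sqrt2$ and $\delta/\tau\le1$. Any other two points can be joined through $(y,0)$ and $(y',0)$. Thus $|w-w'|\le d(w,w')\le C|w-w'|$ on $\Omega$.

*Step 3: entropy.* In case (a), the $U_j$ are at least $\tau\ge\delta$ apart. So $(y,te_j)\mapsto(y,t)$ is a uniformly bi-Lipschitz embedding into $\mathbb R^{m+1}$, and (B4) holds with $\gamma=0$.

In case (b), a ball of radius $u$ is covered by $(J+1)(C/\epsilon)^{m+1}$ balls of radius $\epsilon u$. When $\epsilon u\ge C\delta$, it is covered by $(C/\epsilon)^m$ such balls. For $u\le1$, the integral in (B4) is therefore at most
$$C+C\min(1,\delta/u)\,q^{m/2}\le Cu^{-\gamma}.$$
The same count bounds the global entropy integral by $C+C\delta q^{m/2}\le C$.

*Step 4: growth.* Under $F_k$, the weights satisfy $E_ks(\theta,x)=1$ and $E_k\{s(\theta,x)\theta\}=x$. By symmetry, $E_k\{s(\theta,x)g_j(\theta)\}=E_kg_j$. Put $u(y)=\delta\beta_k(y)$. By (8), up to a term that does not depend on $w=(y,te_j)$,
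$$M(w,x)=G(y)+R(w),\qquad G(y)=|x-y|^2+H(y)^2-(\alpha-1)u(y)^\alpha,$$
where
$$R(w)=t^\alpha-\alpha t\,u(y)^{\alpha-1}+(\alpha-1)u(y)^\alpha\quad(j=k),\qquad R(w)\ge t^\alpha+(\alpha-1)u(y)^\alpha\quad(j\ne k).$$
Since $\alpha\ge2$, we have $|z^{\alpha-1}-u^{\alpha-1}|\ge|z-u|^{\alpha-1}$ for $z,u\ge0$. Integrating in $z$ shows that the first expression is at least $|t-u(y)|^\alpha$. Hence $R(w)\ge c|te_j-u(y)e_k|^\alpha$ in both cases, and $R$ vanishes at $(y,u(y)e_k)$.

The Hessian of $G$ is at least $I$, because $\delta^\alpha/\tau^2\to0$. Let $y_*$ minimize $G$ over $Y$, and put $w_*=(y_*,u(y_*)e_k)\in\Omega$. As $u$ is 1-Lipschitz and $Y$ is bounded,
$$M(w,x)-M(w_*,x)\ge\tfrac12|y-y_*|^2+c|te_j-u(y)e_k|^\alpha\ge c\,d^\alpha(w,w_*).$$
This is (B3), with $\nu_\oplus(x)=w_*$.

*Step 5: testing.* The functions $H$ and $u$ are constant near every $y_l$, so $y_*=y_l$ when $x=y_l$. Under $F_k$, therefore, $\nu_\oplus(y_k)=(y_k,\delta e_k)$. Under any other design, the $e_k$-coordinate of $\nu_\oplus(y_k)$ is zero.

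The set $\bar\Theta$ contains $[-1/2,1/2]^m$. Thus the sample hull contains all the $y_l$ with probability tending to one, uniformly in $k$. On this event, an estimator with uniform error below $\delta/2$ identifies $k$.

On the other hand, $\mathrm{KL}(F_k^{\otimes n}\|F_0^{\otimes n})\le na^2=q^m/64$. By Fano's inequality (Tsybakov 2009), any rule for identifying $k$ has average error probability at least $1-(q^m/64+\log2)/\log J$. This tends to $3/4$, which proves the theorem. ■

The next lemma underlies the analysis of (2). Its bound is the square root of the distortion of squared distances, so a distortion of order $r^4$ yields an error of order $r^2$.

**Lemma 3** *Assume (B5). Let $\omega$ be anchored with support $I$, and let $z\in\Omega$ and $x\in\mathbb R^m$. Suppose that all distances among $z$ and $(\nu_i)_{i\in I}$ are at most $R$. Suppose also that their squares differ by at most $\sigma^2$ from the corresponding squared distances among $x$ and $(\theta_i)_{i\in I}$. Then every $w$ with $\Phi_\omega(w)\le\Phi_\omega(z)$ satisfies*
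$$d^2(w,z)\le4|x-\theta_\omega|^2+6\|\omega\|_1^2\sigma^2+4K\|\omega\|_1^6R^4 .$$

**Proof** Let $\omega_k\ge1$ be the positive entry. Put $o=\nu_k$, $\lambda=1/\omega_k$ and $u=d(w,o)$. The triangle inequality gives
$$\omega_ku^2-(\omega_k-1)(u+R)^2\le\Phi_\omega(w)\le\Phi_\omega(z)\le\omega_kR^2 .$$
Solving this quadratic inequality yields $u\le(2\omega_k-1)R=\|\omega\|_1R$.

For a finitely supported probability measure $P$, define
$$Q(P)=\int d^2(a,o)\,dP(a)-\frac12\iint d^2(a,a')\,dP(a)\,dP(a').$$
Take $P=\lambda\delta_z+\lambda\sum_{i\ne k}|\omega_i|\delta_{\nu_i}$, which has mass one. In Euclidean space, $Q$ is the squared distance from the mean to the base point. For the points $x$ and $\theta_i$ this equals $\lambda^2|x-\theta_\omega|^2$. Hence
$$Q(P)\le\lambda^2|x-\theta_\omega|^2+\tfrac32\sigma^2 .$$

Now move mass $\lambda/2$ from $z$ to $w$, giving the probability measure $P'=P+\frac\lambda2(\delta_w-\delta_z)$. The definition of $P$ gives
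$$d^2(w,o)-d^2(z,o)-\int\{d^2(w,a)-d^2(z,a)\}\,dP(a)=\lambda\{\Phi_\omega(w)-\Phi_\omega(z)-d^2(w,z)\}.$$
In the expansion of $Q(P')$, this expression appears with coefficient $\lambda/2$, and the quadratic term is $(\lambda/2)^2d^2(w,z)$. Therefore
$$Q(P')=Q(P)+\frac{\lambda^2}2\{\Phi_\omega(w)-\Phi_\omega(z)\}-\frac{\lambda^2}4d^2(w,z).$$
By (B5), $Q(P')\ge-K\|\omega\|_1^4R^4$. The middle term on the right is nonpositive, and $1/\lambda\le\|\omega\|_1$. Rearranging proves the lemma. ■

**Proof of Theorem 3** The sample affinely spans $\mathbb R^m$, so $\eta_i=T\theta_i$. For small $t>0$, the point $\theta_k+t(\theta_k-x)$ equals $\theta_p$ for some $p\in\mathcal S$. Then $\omega=(1+1/t)e_k-p/t$ is anchored and satisfies $\theta_\omega=x$.

For any anchored $\omega$ with $\theta_\omega=x$, apply Lemma 3 with $z=\psi(x)$ and $\sigma=K=0$. It shows that $\Phi_\omega(w)>\Phi_\omega(z)$ for all $w\ne z$.

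If $F$ has a density, choose a Lebesgue density point of the set where that density is positive. Take a sufficiently small regular simplex centered there. Balls of a fixed small relative radius around its vertices and its center all have positive $F$-mass. So, with some probability $\pi_0>0$, one of $m+2$ observations is interior to the hull of the others. Considering disjoint blocks bounds the failure probability by $(1-\pi_0)^{\lfloor n/(m+2)\rfloor}$. ■

**Proof of Theorem 4** Work on the events of Proposition 1 and (3), and apply $T^{-1}$ to all coordinates. It suffices to treat pairs $(x,\eta)$ with $x\in\Theta$ and $|\eta-x|\le C\varepsilon_n$, since these include $(\theta_p,\eta_p)$ and $(x,x)$.

As $\varepsilon_n=o(r)$, Lemma 2 with $\xi_i=\eta_i$ and $u=r/2$ provides localized weights. For any such weights, $|x-\theta_\omega|\le C(1+A)\varepsilon_n$. Moreover, $x$ and the $\theta_i$ in the support lie within $3r$ of one another. Lemma 3 with $z=\psi(x)$, $R=3r$ and $\sigma=9\kappa r^2$ gives
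$$d(\hat\psi(\eta),\psi(x))\le C\{\varepsilon_n+(\kappa+\sqrt K)r^2\}.\qquad■$$

**Proof of Theorem 5** Choose $J\asymp n/\log n$ disjoint balls $B_h(z_k)\subset[1/4,3/4]^m$, each of volume $\log n/(2n)$, so that $h\asymp h_n$. The expected number of balls containing no $\theta_i$ is of order $\sqrt n/\log n$. The corresponding indicators are negatively correlated. By Chebyshev's inequality, some ball is empty with probability tending to one. With probability tending to one, the sample hull also contains all the $z_k$.

We construct admissible maps $\psi_\sigma$, for $\sigma\in\{-1,1\}^J$, with two properties. Changing $\sigma_k$ alters $\psi_\sigma$ only in $B_h(z_k)$, and it moves $\psi_\sigma(z_k)$ by at least $2cb_n$. Under a uniform prior on $\sigma$, the sign of the first empty ball is then uniform given the data. The error at its center is at least $cb_n$ with conditional probability at least $1/2$, which proves the theorem.

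For (ii), take $\psi_\sigma(x)=\big(x,\sum_k\sigma_k(h-|x-z_k|)_+\big)$. The last coordinate is 1-Lipschitz, so (B1) holds.

For (i), let $R\ge1$ and start from the flat torus
$$\psi_0(x)=R\big(\cos(x_j/R),\sin(x_j/R)\big)_{j\le m}\in\mathbb R^{2m}\times\{0\}.$$
Define the unit vectors $u_k=\psi_0(z_k)/(R\sqrt m)$ and the functions
$$f_k(x)=\langle\psi_0(z_k)-\psi_0(x),u_k\rangle=\frac R{\sqrt m}\sum_j\Big(1-\cos\frac{x_j-z_{kj}}R\Big).$$
On $[0,1]^m$ we have
$$f_k(x)\ge\frac{|x-z_k|^2}{3R\sqrt m},\qquad|\nabla f_k(x)|\le\frac{|x-z_k|}R,\qquad\|\nabla^2f_k\|\le\frac1R .$$
Put $b=h^2/(3R\sqrt m)$. Fix a smooth unit speed plane curve $(\chi_1,\chi_2)$ that equals $(t,0)$ for $t\ge1$ and has $\chi_2(0)\ne0$. Set
$$\psi_\sigma=\psi_0+\sum_k\Big[\{f_k-b\chi_1(f_k/b)\}u_k+\sigma_kb\,\chi_2(f_k/b)\,e_{2m+1}\Big].$$

The $k$th term vanishes outside $B_h(z_k)$, where $f_k\ge b$. Inside this ball, it replaces the contribution $df_k^2$ of the direction $u_k$ to the induced metric by $(\chi_1'^2+\chi_2'^2)\,df_k^2=df_k^2$. Hence $\psi_\sigma$ maps segments to unit speed curves.

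Since $|\nabla f_k|^2/b\le C/R$ on $B_h(z_k)$, these curves have acceleration at most $C/R$. Choose $R=C'/\kappa$ so that this is at most $\kappa/\sqrt m$. If $\Gamma$ is the image of a segment of length $\ell\le\sqrt m$, then
$$\ell^2\ge|\Gamma(\ell)-\Gamma(0)|^2=\int_0^\ell\!\!\int_0^\ell\Big(1-\tfrac12|\Gamma'(s)-\Gamma'(t)|^2\Big)\,ds\,dt\ge\ell^2-\frac{\kappa^2\ell^4}{12m}.$$
Thus (B2) holds with $L=2$. Changing $\sigma_k$ moves $\psi_\sigma(z_k)$ by $2b|\chi_2(0)|\asymp\kappa h_n^2$, as required. ■
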